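# An active-set Newton method with nearly optimal gradient complexity for nonconvex optimization problems with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonconvex function of $n$ variables, with Lipschitz continuous gradient and Hessian, over a box. Birgin, Grapiglia and Marcondes gave an active-set method that reaches an $\epsilon$-approximate stationary point after $\mathcal O(n|\log_2\epsilon|\,\epsilon^{-3/2})$ evaluations of the function, its gradient and its Hessian. Under the same assumptions, we give an active-set method that needs $\mathcal O(n+n^{1/3}b^{1/6}\epsilon^{-3/2})$ gradients and no Hessians. Here $b\le n$ counts the bounds that are nearly degenerate at nearly stationary points, and it is not an input of the method. When $b\ll n$, this also improves the bound $\mathcal O(n+n^{1/2}\epsilon^{-3/2})$ known for Hessian-free methods. We then prove that every deterministic method based on function values, gradients and Hessian-vector products needs $\Omega(n^{1/3}b^{1/6}(\log b)^{-3/2}\epsilon^{-3/2})$ oracle calls. This holds for small $\epsilon$, for $n\gtrsim\log^2(1/\epsilon)$, and for every $b$ between a constant and $n$.

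## 1 Introduction

Bound-constrained problems are solved repeatedly inside augmented Lagrangian methods, and active-set Newton methods are a standard tool for them. In large applications the Hessian is often accessible only through products with vectors or through differences of gradients. It is then natural to ask how many gradients or products are needed to make the projected gradient smaller than $\epsilon$, and how much of this cost is due to the bounds.

Birgin, Grapiglia and Marcondes [2, Theorem 2.15 and Remark 2.16] combined Newton-MR iterations with cubic regularization and obtained a bound of $\mathcal O(n|\log_2\epsilon|\,\epsilon^{-3/2})$ oracle calls. If a whole Hessian counts as one call, constrained cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ calls [3, 5], which is optimal [4]. The dependence on $n$ is therefore a question about Hessian-free methods. For these, Doikov and Grapiglia [9] obtained $\mathcal O(n+n^{1/2}\epsilon^{-3/2})$ under general convex constraints, using the lazy Hessians of [8]. Without constraints, the factor $n^{1/2}$ can be lowered to $n^{1/3}$ [1, 6], and Wu et al. [14] proved that $n^{1/3}$ is optimal. Constraints are known to obstruct acceleration: Hamaguchi, Marumo and Takeda [10] proved an $\Omega(\epsilon^{-2})$ lower bound for deterministic first-order methods over a polytope whose dimension grows with $1/\epsilon$. The $\tilde{\mathcal O}(\epsilon^{-7/4})$ bound of Xie and Wright [15] concerns a weaker notion of stationarity.

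In this work we show that the price of the bounds is the sixth root of the number $b$ of nearly degenerate ones. Theorem 2.4 gives a method that uses $\mathcal O(n+n^{1/3}b^{1/6}\epsilon^{-3/2})$ gradients. For every $b$, this improves the bound of [2] with a weaker oracle. It improves the bound of [9] when $b\ll n$. Under strict complementarity and for small $\epsilon$, it gives the unconstrained factor $n^{1/3}$, even if all the variables are bounded. Theorem 3.7 shows that, for deterministic methods, the joint dependence on $n$, $b$ and $\epsilon$ is optimal up to a factor $(\log b)^{3/2}$. As in [2, 9], we count oracle calls and not arithmetic operations.

Section 2 presents the method and its analysis. Section 3 proves the lower bound. Section 4 contains conclusions and open questions.

## 2 Problem definition and new method

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega=\{x\in\mathbb R^n:\ell\le x\le u\},$$

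where $-\infty\le\ell_i<u_i\le+\infty$, under the assumptions of [2].

> **A1.** $\nabla f$ is $L_g$-Lipschitz continuous on $\mathbb R^n$.
>
> **A2.** $f\ge f_{\rm low}$.
>
> **A3.** $\nabla^2f$ is $L_H$-Lipschitz continuous on $\mathbb R^n$, with $L_H>0$.

Norms are Euclidean, and $P_\Omega$ is the projection onto $\Omega$. Given $x^0\in\Omega$, we seek $x\in\Omega$ with $\|\nabla_\Omega f(x)\|\le\epsilon$, where $\nabla_\Omega f(x)=x-P_\Omega(x-\nabla f(x))$. We write

$$\Delta=f(x^0)-f_{\rm low},\qquad N=\Delta L_H^{1/2}\epsilon^{-3/2}.$$

For a function $h$ on a box with normal cone $\mathcal N(x)$, let $\chi(h,x)=\operatorname{dist}(0,\nabla h(x)+\mathcal N(x))$. With $x^+=P_\Omega(x-\nabla f(x))$, we have

$$\|\nabla_\Omega f(x)\|\le\chi(f,x),\qquad \chi(f,x^+)\le(1+L_g)\|\nabla_\Omega f(x)\|.\tag{1}$$

The first inequality holds because $P_\Omega$ is nonexpansive and $x=P_\Omega(x+\nu)$ for $\nu\in\mathcal N(x)$. The second holds because $x-\nabla f(x)-x^+\in\mathcal N(x^+)$.

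For $q\in[n]=\{1,\dots,n\}$, define

$$L=\max\{1,L_g,\sqrt{L_H\epsilon}\},\qquad r_q=\sqrt{q\epsilon/L_H},\qquad R_q=(n/q)^{2/3}r_q.$$

At $x\in\Omega$, we split the indices into *free*, *strongly active* and *nearly degenerate* ones:

$$
\begin{aligned}
\mathcal F_q(x)&=\{i:\min\{x_i-\ell_i,u_i-x_i\}>3r_q\},\\
\mathcal A_q(x)&=\{i\notin\mathcal F_q(x):|\partial_if(x)|>3Lr_q\},\\
\mathcal D_q(x)&=[n]\setminus(\mathcal F_q(x)\cup\mathcal A_q(x)).
\end{aligned}
$$

The *degeneracy number* $b$ is the smallest positive integer such that $|\mathcal D_b(x)|\le b$ for all $x\in\Omega$ with $f(x)\le f(x^0)$ and $\|\nabla_\Omega f(x)\|\le Lr_1$. Always $b\le n$. Moreover, for an integer $b^*\ge1$:

- If at most $b^*$ variables have a finite bound, then $b\le b^*$.
- Suppose that $\{x\in\Omega:f(x)\le f(x^0)\}$ is bounded, and that strict complementarity fails for at most $b^*$ indices at each of its stationary points. Then $b\le b^*$ for all small $\epsilon$. Otherwise, points violating the definition would accumulate, as $\epsilon\to0$, at a stationary point with more than $b^*$ such indices.

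### 2.1 Method that eliminates the free variables

Algorithm 1 works at three scales. A full Hessian approximation $B$ is kept over a distance $R_q$ and serves only as a preconditioner. An approximate Schur complement on the nearly degenerate variables is kept over a distance $r_q$. Each individual step then costs two approximate linear solves. Below, $H(x)$ is a symmetric matrix, accessed through products with vectors, such that

$$\|H(x)-\nabla^2f(x)\|\le L_Hr_1.\tag{2}$$

> **Algorithm 1.** Active-set Newton method with a lazy preconditioner
>
> **Step 0.** Given $x^0\in\Omega$ and $\epsilon>0$, set $k:=0$.
>
> **Step 1.** Set $z=P_\Omega(x^k-\nabla f(x^k)/L)$. If $\|z-x^k\|\ge r_1$, go to Step 5.
>
> **Step 2.** Let $q$ be the smallest positive integer with $|\mathcal D_q(x^k)|\le q$. Let $\mathcal F,\mathcal A,\mathcal D$ be the corresponding sets at $x^k$. Set $r=r_q$, $H=H(x^k)$ and $\sigma=0$. If no anchor $\hat x$ exists yet, or if $\|x^k-\hat x\|>R_q$, set $\hat x=x^k$ and form $B=H$ with $n$ products.
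>
> **Step 3.** Compute $s$ by Algorithm 2. Set $z:=z+s$ and $\sigma:=\sigma+\|s\|$. If $\|\nabla_\Omega f(z)\|\le\epsilon$, STOP and return $z$.
>
> **Step 4.** If $\sigma<r$, go to Step 3.
>
> **Step 5.** Set $x^{k+1}=z$ and $k:=k+1$, and go to Step 1.

To describe the step, let

$$\eta=4L_Hr,\qquad \Lambda=3L_HR_q,\qquad K=\lceil3(n/q)^{1/3}\rceil,$$

$$G=H+4\eta I,\qquad M=G_{\mathcal{FF}},\qquad W=B_{\mathcal{FF}}+(4\eta+2\Lambda)I,\qquad E=W-M.$$

By A3, (2) and Step 2, we have $\|H-B\|\le\Lambda$. Hence

$$\Lambda I\preceq E\preceq3\Lambda I.\tag{3}$$

Let $\varphi$ and $\pi$ be the polynomials of degree $K-1$ given by

$$\varphi(\cos^2\theta)=\frac{\sin^2K\theta}{K^2\sin^2\theta},\qquad \pi(t)=\frac{1-t\varphi(t)}{1-t}.$$

Thus $\varphi$ is the classical Fejér kernel, normalized by $\varphi(1)=1$. When $W\succ0$, put

$$T=W^{-1}E=I-W^{-1}M,\qquad Y=\pi(T)W^{-1}.$$

The matrix $Y$ is symmetric and approximates $M^{-1}$. We use a fixed polynomial instead of MINRES because the approximate solution must be linear in the right-hand side.

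To *test* a vector $w$ means to compute $Yw$ and to check that $M$ is positive definite on $\operatorname{span}\{v,Tv,\dots,T^Kv\}$, where $v=W^{-1}w$. This takes $K+1$ products with $H$. As in [11, 13], a failed test supplies a direction of nonpositive curvature.

> **Algorithm 2.** Reduced Newton step
>
> **Inputs:** $z$, $g=\nabla f(z)$, and the data of the current iteration.
>
> **Step 1.** If $W\not\succ0$, or as soon as a test below fails, we have a vector $p\ne0$ with $\langle Mp,p\rangle\le0$. In that case, return $s$ with $s_{\mathcal F}=\pm rp/\|p\|$ and all other entries zero, choosing the sign so that $\langle g,s\rangle\le0$.
>
> **Step 2.** At the first call of the iteration, compute and store the columns of $G$ indexed by $\mathcal D$ and the matrix $YG_{\mathcal{FD}}$.
>
> **Step 3.** Test $g_{\mathcal F}$. For $d\in\mathbb R^{\mathcal D}$, let $w(d)=g_{\mathcal F}+G_{\mathcal{FD}}d$, and define $s(d)$ by $s_{\mathcal F}=-Yw(d)$, $s_{\mathcal D}=d$, $s_{\mathcal A}=0$. If $\|s(0)\|\ge r$, return $rs(0)/\|s(0)\|$.
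>
> **Step 4.** Starting from $d=0$, apply the projected gradient method, with a constant stepsize smaller than $1/\|\nabla^2\psi\|$, to
> $$\psi(d)=\langle g_{\mathcal D},d\rangle+\tfrac12\langle G_{\mathcal{DD}}d,d\rangle-\tfrac12\langle Yw(d),w(d)\rangle,\qquad \ell_{\mathcal D}\le z_{\mathcal D}+d\le u_{\mathcal D}.$$
> Follow the polygonal path through its iterates until either $\|s(d)\|=r$, or $d$ is an iterate with $\chi(\psi,d)\le\epsilon/2$.
>
> **Step 5.** Test $w(d)$ and return $s(d)$.

Step 4 involves at most $q$ variables and makes no oracle calls. It terminates, since otherwise its iterates would remain in the ball $\|d\|\le r$ and $\chi(\psi,d)$ would tend to zero. Along its path, $\psi(d)\le\psi(0)$.

### 2.2 Worst-case complexity

We first show that gradients suffice to implement $H(x)$.

**Lemma 2.1.** *Suppose that A3 holds and that $\nabla f(x)$ is known. Adaptively requested matrix-vector products can be answered, with at most one gradient evaluation each, so that all the answers are exact for a single symmetric matrix $H(x)$ satisfying (2).*

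*Proof.* By linearity and Gram–Schmidt, we may assume that the requested vectors $v_1,v_2,\dots$ are orthonormal. For the analysis, complete them to a basis. Let $h=r_1/\sqrt n$ and $w_j=(\nabla f(x+hv_j)-\nabla f(x))/h$. Then $\|w_j-\nabla^2f(x)v_j\|\le L_Hh/2$. Define the symmetric matrix $H(x)$ by $\langle v_i,H(x)v_j\rangle=\langle v_i,w_j\rangle$ for $i\ge j$. The product

$$H(x)v_j=w_j+\sum_{i<j}\big(\langle w_i,v_j\rangle-\langle w_j,v_i\rangle\big)v_i$$

is available at request $j$. The Frobenius norm of $H(x)-\nabla^2f(x)$ is at most $\sqrt{2n}\,L_Hh/2\le L_Hr_1$. ∎

The next lemma bounds the residual of a solve in terms of the length of its output.

**Lemma 2.2.** *Suppose that A3 holds, that $W\succ0$, and that $w$ passes the test. Then $y=Yw$ satisfies*

$$\|My-w\|\le\eta\|y\|,\qquad \langle w,y\rangle\ge0.\tag{4}$$

*Proof.* On $[0,1]$ we have $0\le\varphi\le1$, and hence $\pi\ge1$. We also have $\varphi\le3\pi/K^2$ there. Indeed, with $t=\cos^2\theta$ and $\theta\in(0,\frac\pi2]$, this inequality reads

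$$\sin^2(K\theta)\left(\tfrac13+K^{-2}\cot^2\theta\right)\le1.$$

It follows from $\cot\theta\le1/\theta$ and the elementary inequality $(\frac13+x^{-2})\sin^2x\le1$.

The operator $T$ is self-adjoint and positive for the inner product $\langle u,u'\rangle_E=\langle Eu,u'\rangle$. Let $\mathcal K=\operatorname{span}\{v,\dots,T^{K-1}v\}$. For $u\in\mathcal K$, the test gives

$$0\le\langle MTu,Tu\rangle=\langle u,Tu\rangle_E-\|Tu\|_E^2,$$

so $\|Tu\|_E\le\|u\|_E$. Hence the $E$-orthogonal compression $\hat T$ of $T$ to $\mathcal K$ has its spectrum in $[0,1]$. A polynomial of degree less than $K$ in $T$ acts on $v$ as the same polynomial in $\hat T$. Therefore

$$\|\varphi(T)v\|_E\le3K^{-2}\|\pi(T)v\|_E=3K^{-2}\|y\|_E.$$

Since $My-w=W[(I-T)\pi(T)-I]v=-E\varphi(T)v$, it follows from (3) that $\|My-w\|\le9\Lambda K^{-2}\|y\|\le\eta\|y\|$.

Finally, $\pi(t)=1+t\pi_1(t)$ with $\pi_1\ge0$ on $[0,1]$. Thus $\langle w,y\rangle=\langle Wv,v\rangle+\langle v,\pi_1(\hat T)v\rangle_E\ge0$. ∎

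We can now quantify the progress made by one step.

**Lemma 2.3.** *Suppose that A1 and A3 hold. Every step $s$ computed at Step 3 of Algorithm 1 satisfies $z+s\in\Omega$ and $f(z)-f(z+s)\ge\eta\|s\|^2$. If the algorithm does not stop at $z+s$, then*

$$\|s\|\ge\frac{\epsilon}{12\eta}=\frac r{48q}.$$

*Proof.* Before the step, $\|z-x^k\|<r_1+\sigma<2r$, and $\|s\|\le r$. So the segment $[z,z+s]$ lies within distance $3r$ of $x^k$. No bound with index in $\mathcal F$ can be reached, and hence $z+s\in\Omega$. On this segment, $\|\nabla^2f-H\|\le\eta$.

Let $m(s)=\langle g,s\rangle+\frac12\langle Gs,s\rangle$. We claim that $m(s)\le\frac\eta2\|s\|^2$. If Algorithm 2 returns at Step 1, then $m(s)\le0$. If it returns at Step 3, then $s_{\mathcal F}=-ty$ with $y=Yg_{\mathcal F}$ and $0<t\le1$, and (4) gives

$$m(s)=\Big(\frac{t^2}2-t\Big)\langle g_{\mathcal F},y\rangle+\frac{t^2}2\langle My-g_{\mathcal F},y\rangle\le\frac\eta2\|s\|^2.$$

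If it returns at Step 5, let $w=w(d)$ and $y=Yw$. Applying (4) to $g_{\mathcal F}$ gives $\psi(d)\le\psi(0)\le0$. Applying it to $w$ gives

$$m(s)=\psi(d)+\tfrac12\langle My-w,y\rangle\le\tfrac\eta2\|s\|^2.$$

This proves the claim. Consequently,

$$f(z+s)-f(z)\le m(s)-2\eta\|s\|^2+\tfrac\eta2\|s\|^2\le-\eta\|s\|^2.$$

The last assertion is clear if $\|s\|=r$. Otherwise, the return occurs at Step 5 with $\chi(\psi,d)\le\epsilon/2$. In this case,

$$\nabla_{\mathcal D}m(s)=\nabla\psi(d),\qquad \|\nabla_{\mathcal F}m(s)\|=\|w-My\|\le\eta\|s\|,\qquad \|\nabla f(z+s)-\nabla m(s)\|\le5\eta\|s\|.$$

Let $i\in\mathcal A$. Then $|\partial_if(x^k)|/L>3r$, whereas Step 1 of Algorithm 1 moved by less than $r_1$. So that step placed $z_i$ at the bound toward which $-\partial_if(x^k)$ points, and $z_i$ has not moved since. By A1, $\partial_if(z+s)$ has the sign of $\partial_if(x^k)$. Hence $\mathcal A$ contributes nothing to $\chi(f,z+s)$, and

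$$\chi(f,z+s)\le\epsilon/2+6\eta\|s\|.$$

The conclusion follows from (1). ∎

The following theorem adds up the costs at the three scales.

**Theorem 2.4.** *Suppose that A1–A3 hold, and let $b$ be the degeneracy number. Then Algorithm 1 returns $x\in\Omega$ with $\|\nabla_\Omega f(x)\|\le\epsilon$ after at most*

$$C\left(n+n^{1/3}b^{1/6}L_H^{1/2}\,(f(x^0)-f_{\rm low})\,\epsilon^{-3/2}\right)$$

*gradient evaluations, where $C$ is an absolute constant.*

*Proof.* Assign $q=1$ to the iterations that skip Steps 2–4. We claim that every completed iteration satisfies

$$f(x^k)-f(x^{k+1})\ge\frac\epsilon{36}\max\{r_q,\|x^{k+1}-x^k\|\}.\tag{5}$$

If Steps 2–4 are skipped, the decrease is at least $\frac L2\|x^{k+1}-x^k\|^2$, and (5) follows from $\|x^{k+1}-x^k\|\ge r_1$ and $Lr_1\ge\epsilon$. Otherwise, by Lemma 2.3, each step decreases $f$ by at least $\epsilon\|s\|/12$. The step lengths add up to at least $r$, and $\|x^{k+1}-x^k\|\le3r$. This proves (5).

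When Step 2 is reached, $f(x^k)\le f(x^0)$. Since $L\ge1$, we also have $\|\nabla_\Omega f(x^k)\|\le L\|z-x^k\|<Lr_1$. Therefore $q\le b$.

By Lemma 2.3, an iteration executes Step 3 at most $48q$ times. Apart from the formation of $B$, it thus costs $\mathcal O(qK)=\mathcal O(n^{1/3}q^{2/3})$ gradients, by Lemma 2.1. Since $\Delta=N\epsilon r_1$, inequality (5) gives $\sum\sqrt q\le36N$, where the sum runs over the completed iterations. Their total cost is $\mathcal O(n^{1/3}b^{1/6}N)$. The last iteration costs $\mathcal O(n)$.

By (5), the path through the iterates has length at most $36Nr_1$. Consecutive anchors are more than $R_b=n^{2/3}b^{-1/6}r_1$ apart. So $B$ is formed at most $1+36Nn^{-2/3}b^{1/6}$ times, at a cost of $n$ gradients each. ∎

**Remark 2.5.** The Lipschitz constants need not be known if function values are available. Replace both by an estimate $\hat L$, initially $\hat L_0$. Whenever an iteration exceeds $48q$ steps or violates (5), double $\hat L$ and restart from $x^k$. Then $\hat L\le\bar L:=\max\{\hat L_0,2L_g,2L_H\}$. The counting argument above uses only these two checked properties and $q\le b^*$, where $b^*\ge1$ bounds the number of variables with a finite bound. Applying it between restarts gives a total of

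$$\mathcal O\big(n\log(2\bar L/\hat L_0)+n^{1/3}(b^*)^{1/6}\bar L^{1/2}\Delta\epsilon^{-3/2}\big)$$

evaluations.

## 3 Lower complexity bound

In this section, a *call* at a point $x\in\mathbb R^n$ with a direction $v$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A method is any deterministic rule that knows $\Omega$ and the constants of the problem. It may query infeasible points. We keep the meaning of $\chi$, $\Delta$ and $N$, and reuse the other letters. The symbols $c,C$ denote positive absolute constants that may change from line to line.

We use a resisting oracle [12] and a chain of variables that is disclosed one link at a time [4]. The usual way of hiding a chain is to rotate it, but a rotation does not preserve a box. Sections 3.1 and 3.2 hide a chain in a quadratic on a fixed box. Section 3.3 forces the method to solve many such quadratics in succession.

Fix a sufficiently large integer $m$ and an integer $K\ge1$. Let $J=\lfloor m/(C_0\log m)\rfloor$, where $C_0$ is the constant chosen in Lemma 3.2.

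### 3.1 Choice of hidden directions

Let $\mathcal L$ be the Hilbert space of square-summable sequences in $\mathbb R^m$, and let $Z(y_0,y_1,\dots)=(0,y_0,y_1,\dots)$. With $a=1-1/K$, define

$$\Phi z=\sqrt{1-a^2}\,(z,az,a^2z,\dots),\qquad S=K^2(I-aZ^*)(I-aZ).$$

Then $\Phi:\mathbb R^m\to\mathcal L$ is an isometry, $Z^*Z=I$, $Z^*\Phi=a\Phi$, and $I\preceq S\preceq4K^2I$. For a finite-dimensional subspace $V\subset\mathcal L$, put $\mu(V)=\operatorname{tr}(\Phi^*P_V\Phi)$. The first lemma shows that products with $S$ uncover the range of $\Phi$ slowly.

**Lemma 3.1.** *Suppose that $Z^*V\subset V$. This property is preserved when $V$ is enlarged by*

*(a) a vector $S(y-\Phi z)$ with $y\in V$ and $z\in\mathbb R^m$, or*

*(b) a vector of $V+\operatorname{range}\Phi$ or of $S^{-1}V$.*

*The value $\mu(V)$ increases by at most $2/K$ in case (a), and by at most $1$ in case (b).*

*Proof.* If the new vector is not in $V$, let $v$ be its normalized component orthogonal to $V$. Then $\mu$ increases by $\|\Phi^*v\|^2\le1$.

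In case (a), $Z^*S(y-\Phi z)=K^2(I-aZ^*)(Z^*-aI)y\in V$. So $Z^{*k}v\in V$ for all $k\ge1$. This gives the invariance, and it shows that $v,Zv,Z^2v,\dots$ are orthonormal. For a unit vector $e\in\mathbb R^m$, Bessel's inequality gives

$$1\ge\sum_{k\ge0}\langle\Phi e,Z^kv\rangle^2=\frac{\langle e,\Phi^*v\rangle^2}{1-a^2}.$$

Hence $\|\Phi^*v\|^2\le1-a^2\le2/K$.

In case (b), the first possibility follows from $Z^*\Phi=a\Phi$. If $h=S^{-1}u$ with $u\in V$, then $h'=(I-aZ)h=K^{-2}\sum_ka^kZ^{*k}u$ lies in $V$, and $Z^*h=ah+Z^*h'$. ∎

A direction orthogonal to all previous queries cannot in general be a coordinate direction. The next lemma supplies pairs of nearly coordinate directions whose errors have disjoint supports. Its determinant potential is in the spirit of online row sampling [7].

**Lemma 3.2.** *Let subspaces $V_1\subset\dots\subset V_{3J}$ with $\mu(V_j)\le26J$ be revealed one at a time, possibly depending on earlier choices. On seeing $V_j$, one can choose $i_j\in[m]$ and $u_j^1,u_j^2\in V_j+\operatorname{range}\Phi$, with $u_j^\nu\perp V_j$ and $\|u_j^\nu\|^2\le1.002$, so that the following holds. The indices $i_j$ are distinct, and there are disjoint sets $P^1,P^2\subset[m]\setminus\{i_1,\dots,i_{3J}\}$ such that $\Phi^*u_j^\nu-e_{i_j}$ is supported on $P^\nu$ for all $j$ and $\nu=1,2$.*

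*Proof.* Let $\eta=m^{-2}$. Start with $G=[m]$ and $P^1=P^2=\emptyset$. At round $j$, define

$$\mathcal U^\nu=\{u\perp V_j:(\Phi^*u)_i=0\text{ for }i\notin G\cup P^\nu\},\qquad \Sigma^\nu=(\Phi^*P_{\mathcal U^\nu}\Phi)_{GG}.$$

While some $i\in G$ and $\nu$ satisfy $[(\Sigma^\nu+\eta I)^{-1}]_{ii}>1.001$, move $i$ from $G$ to $P^\nu$ and update these objects.

Suppose that $G\neq\emptyset$ when this loop ends. Then $\operatorname{tr}(\Sigma^\nu+\eta I)^{-1}\le2m$, and so $\Sigma^\nu\succeq(1-2/m)(\Sigma^\nu+\eta I)$. Choose any $i_j\in G$ and set

$$u_j^\nu=P_{\mathcal U^\nu}\Phi(\Sigma^\nu)^{-1}e_{i_j},$$

extending vectors of $\mathbb R^G$ by zeros. Then $(\Phi^*u_j^\nu)_G=e_{i_j}$, and $\|u_j^\nu\|^2=[(\Sigma^\nu)^{-1}]_{i_ji_j}\le1.002$ for large $m$. Also $u_j^\nu\in V_j+\operatorname{range}\Phi$, because this space contains $(\mathcal U^\nu)^\perp$. Remove $i_j$ from $G$ and proceed to the next round.

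It remains to show that the loop never ends with $G=\emptyset$. Suppose that it does, at round $j$. Replay all the moves made so far, and let $\bar\Sigma^\nu$ be defined as $\Sigma^\nu$, but always with this last subspace $V_j$. Then $0\preceq\bar\Sigma^\nu\preceq\Sigma^\nu\preceq I$ throughout. Put

$$\Pi^\nu=\det\frac{\bar\Sigma^\nu+\eta I}{1+\eta}\le1.$$

For $\lambda\in[0,1]$, the weighted AM–GM inequality gives $\frac{1-\lambda+\eta}{1+\eta}\ge(\frac\eta{1+\eta})^\lambda$. Initially $\bar\Sigma^\nu=I-\Phi^*P_{V_j}\Phi$, so $\Pi^\nu\ge(1+m^2)^{-26J}$.

When $i$ moves to $P^\nu$, the space $\mathcal U^\nu$ is unchanged. By the cofactor formula, $\Pi^\nu$ is multiplied by $(1+\eta)[(\bar\Sigma^\nu+\eta I)^{-1}]_{ii}>1.001$. When $i$ leaves $G$ in any other way, a positive semidefinite matrix of rank at most one is subtracted from $\bar\Sigma^\nu$, and the resulting zero row and column are deleted. By eigenvalue interlacing, $\Pi^\nu$ does not decrease.

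Hence $|P^\nu|\le CJ\log m$, and $m\le|P^1|+|P^2|+3J\le CJ\log m$. This is impossible for a large enough $C_0$. ∎

### 3.2 A hard quadratic on a box

Let $u_j^\nu$ be as in Lemma 3.2, and write $\hat u_j^\nu=\Phi^*u_j^\nu$. Suppose also that

$$\langle u_j^\nu,u_l^\nu\rangle=\langle\hat u_j^\nu,\hat u_l^\nu\rangle=\langle u_j^\nu,S^{-1}u_l^\nu\rangle=0\qquad(j\ne l).\tag{6}$$

Let $V\subset\mathcal L$ be a finite-dimensional subspace containing $\operatorname{range}\Phi$ and all the vectors $u_j^\nu$ and $S^{-1}u_j^\nu$. Lemma 3.4 will produce such data.

The *bounded variables* are $\zeta_-^\nu,\zeta_0^\nu,\zeta_+^\nu\in\mathbb R^m$ for $\nu=1,2$, and $\omega\in\mathbb R^m$. They are subject to

$$\zeta_-^\nu\le0,\qquad 0\le\zeta_0^\nu\le1,\qquad \zeta_+^\nu\ge0,\qquad 0\le\omega\le\tfrac13.$$

Write $\xi=(\zeta,\omega)$, and let $\mathcal B\subset\mathbb R^{7m}$ be this box. Put $\alpha^\nu=\zeta_-^\nu+\zeta_0^\nu+\zeta_+^\nu$ and

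$$\Psi(\xi)=\tfrac12\|\zeta\|^2+\sum_{i=1}^m\Big[\zeta_{+,i}^1+\zeta_{+,i}^2+\omega_i\big(\tfrac75-\zeta_{0,i}^1-\zeta_{0,i}^2\big)\Big].$$

Under $\Psi$, the pair $(\alpha_i^1,\alpha_i^2)$ responds linearly to a force acting on just one of its entries. This is what makes errors with disjoint supports harmless.

The *free variables* are $z^\nu\in\mathbb R^m$, $y^\nu\in V$, and scalars $v_k$ for $0<k<(3J+1)K$ with $K\nmid k$. Define

$$t_j=\tfrac12\sum_\nu\langle u_j^\nu,y^\nu\rangle\quad(1\le j\le3J),\qquad \bar t=\frac1J\sum_{j=J+1}^{2J}t_j.$$

Let $\tau_0=\tau_{(3J+1)K}=0$, let $\tau_{jK}=t_j$ for $1\le j\le3J$, and let $\tau_k=\sqrt K\,v_k$ for the other indices. With $\gamma=0.495$, set $\mathcal E=\mathcal S+\mathcal W$, where

$$
\begin{aligned}
\mathcal S&=500\sum_\nu\langle S(y^\nu-\Phi z^\nu),y^\nu-\Phi z^\nu\rangle+\gamma K\sum_k(\tau_k-\tau_{k-1})^2,\\
\mathcal W&=\Psi(\xi)+500\sum_\nu\|z^\nu-\alpha^\nu\|^2-2\gamma t_1-2\gamma\sum_jt_j^2.
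\end{aligned}
$$

By (6), $\|t\|^2\le0.501\|y\|^2$. It follows that

$$0\preceq\nabla^2\mathcal S\preceq CK^2I,\qquad\|\nabla^2\mathcal W\|\le C,\qquad\|\nabla\mathcal W(0)\|\le C\sqrt m,\qquad\|\nabla\bar t\|\le J^{-1/2}.\tag{7}$$

The next lemma shows that the chain $t_1,t_2,\dots$ is switched on at every approximate stationary point.

**Lemma 3.3.** *There is an absolute constant $\delta\in(0,\frac12)$ such that the following hold at every feasible point $x$.*

*(a) The homogeneous quadratic part $\mathcal E_2$ of $\mathcal E$ satisfies $\mathcal E_2(x)\ge c\|x\|^2-Cm$.*

*(b) If $\lambda\ge0$ and $\chi(\mathcal E-\lambda\bar t,x)\le\delta$, then $\bar t(x)\ge\frac12$.*

*Proof.* Let $\hat\tau$ be the piecewise linear interpolant of the values $\tau_{jK}$. We change the free variables to

$$\tilde z^\nu=z^\nu-\alpha^\nu,\qquad\tilde y^\nu=y^\nu-\Phi z^\nu\in V,\qquad\tilde v_k=(\tau_k-\hat\tau_k)/\sqrt K.$$

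Since $\|\hat\tau\|^2\le K\|t\|^2$, this change and its inverse have norm at most $C$. It leaves $\xi$ unchanged, so it alters $\chi$ by at most a constant factor. With the conventions $\tilde v_{jK}=0$, $t_0=1$ and $t_{3J+1}=0$, we obtain

$$\mathcal E=\Psi+500\|\tilde z\|^2+500\sum_\nu\langle S\tilde y^\nu,\tilde y^\nu\rangle+\gamma K^2\sum_k(\tilde v_k-\tilde v_{k-1})^2-2\gamma\sum_{j=0}^{3J-1}t_jt_{j+1},\tag{8}$$

where $y^\nu=\Phi(\alpha^\nu+\tilde z^\nu)+\tilde y^\nu$.

(a) Let $X^2=\|\zeta\|^2+1000(\|\tilde z\|^2+\|\tilde y\|^2)$. The entries of $\zeta_-$ and $\zeta_+$ have opposite signs, so $\|\alpha\|\le\|\zeta\|+\sqrt{2m}$. Hence $\|y\|\le\sqrt{1.002}\,X+\sqrt{2m}$, and

$$2\gamma\sum_{j\ge1}t_jt_{j+1}\le0.99\cdot0.501\,\|y\|^2\le0.498X^2+Cm.$$

By Cauchy–Schwarz on each segment of length $K$, we have $K^2\sum_k(\tilde v_k-\tilde v_{k-1})^2\ge\|\tilde v\|^2$. The terms containing $\omega$ are $\mathcal O(m)$. So (8) gives $\mathcal E_2\ge0.002X^2+\gamma\|\tilde v\|^2-Cm$. Since $\|\omega\|^2\le m$, this proves (a).

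(b) Below, $\mathcal O(\delta)$ denotes a scalar or a vector of norm at most $C\delta$. Let

$$\phi_j=\gamma(t_{j-1}+t_{j+1})+\frac\lambda{2J}\mathbf 1_{J<j\le2J},\qquad g^\nu=\sum_j\phi_j\hat u_j^\nu.$$

Approximate stationarity in $\tilde z$ and $\tilde y$ gives

$$1000\,\tilde z^\nu=g^\nu+\mathcal O(\delta),\qquad1000\,P_VS\tilde y^\nu=\sum_j\phi_ju_j^\nu+\mathcal O(\delta).\tag{9}$$

Let $[\,\cdot\,]$ denote entrywise projection onto $[0,1]$. Approximate stationarity in $\zeta$ gives, up to $\mathcal O(\delta)$,

$$\zeta_-^\nu=\min\{g^\nu,0\},\qquad\zeta_0^\nu=[g^\nu+\omega],\qquad\zeta_+^\nu=\max\{g^\nu-1,0\}.$$

Adding these three equations, we get

$$\alpha^\nu=g^\nu+B^\nu+\mathcal O(\delta),\qquad B^\nu:=[g^\nu+\omega]-[g^\nu]\ge0.\tag{10}$$

Suppose that $i$ is none of the $i_j$. Since $P^1\cap P^2=\emptyset$, one of $g_i^1,g_i^2$ is zero. Then $\partial\Psi/\partial\omega_i\ge\frac75-\frac43-\mathcal O(\delta)$. For small $\delta$, this forces $\omega_i=0$, and so $B_i^1=B_i^2=0$.

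Suppose that $i=i_j$. Then $g_i^1=g_i^2=\phi_j$, and we write $B_j$ for $B_i^1=B_i^2$. If $\phi_j\ge\frac34$, then $\partial\Psi/\partial\omega_i\le\frac75-\frac32+\mathcal O(\delta)$, which forces $\omega_i=\frac13$. Thus

$$\phi_j\ge\tfrac34\ \Longrightarrow\ \phi_j+B_j\ge1.\tag{11}$$

Take the inner product of (10) and of the first equation in (9) with $\hat u_j^\nu$. Take the inner product of the second equation in (9) with $S^{-1}u_j^\nu\in V$. By (6), we obtain

$$t_j=\kappa_j\phi_j+B_j+\mathcal O(\delta),\qquad\kappa_j=\tfrac12\sum_\nu\big(1.001\|\hat u_j^\nu\|^2+0.001\langle u_j^\nu,S^{-1}u_j^\nu\rangle\big)\in[1,1.005].$$

If $t_*=\min_jt_j$ is negative, this gives $t_*\ge0.99\cdot1.005\,t_*-\mathcal O(\delta)$. Hence all the $t_j$ and $\phi_j$ are at least $-\mathcal O(\delta)$, and

$$t_j\ge\phi_j+B_j-\mathcal O(\delta)\ge\gamma(t_{j-1}+t_{j+1})-\mathcal O(\delta).\tag{12}$$

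Let $1\le j\le2J$. Applying (12) at $j+3$, $j+2$, $j+1$ and $j$, in this order, gives up to $\mathcal O(\delta)$

$$t_{j+3}\ge0.495\,t_{j+2},\quad t_{j+2}\ge0.655\,t_{j+1},\quad t_{j+1}\ge0.732\,t_j,\quad t_j\ge0.776\,t_{j-1}.$$

So $\phi_j\ge0.77\,t_{j-1}-\mathcal O(\delta)$. If $t_{j-1}\ge0.99$ and $\delta$ is small, then $\phi_j\ge\frac34$, and (11)–(12) give $t_j\ge0.99$. Since $t_0=1$, induction yields $\bar t\ge0.99$. ∎

We now rescale $\mathcal E$ and embed its free variables in $\mathbb R^{n_1}$. Let $r=\sqrt J$ and $X=r^{-1}\mathcal B\times\mathbb R^{n_1}$, and write points as $x=(\xi,w)$. Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given a linear isometry $\iota$ from the space of free variables onto $U\subset\mathbb R^{n_1}$, put $\hat x=(\xi,\iota^*w)$. Define a symmetric matrix $A$ and functions $Q$, $p$ by

$$\tfrac12\langle Aw,w\rangle=r\mathcal S(\hat x),\qquad Q(x)=r^{-1}\mathcal W(r\hat x)-\tfrac r2\|\hat x\|^2,\qquad p(x)=\sigma(4\bar t(r\hat x)-1).$$

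We call $(U,A,Q,p)$ a *stage*. It satisfies

$$\tfrac r2\|x\|^2+\tfrac12\langle Aw,w\rangle+Q(x)=r^{-1}\mathcal E(r\hat x)+\tfrac r2\|P_{U^\perp}w\|^2.\tag{13}$$

Write $|h|_i$ for the supremum of $\|\nabla^ih\|$ over the whole space, for $0\le i\le3$. By (7),

$$0\preceq A\preceq CK^2rP_U,\qquad|Q|_2\le Cr,\qquad\|\nabla Q(0)\|\le C\sqrt m,\qquad|p|_i\le C.\tag{14}$$

The next lemma is the resisting oracle for one stage.

**Lemma 3.4.** *There is an absolute integer $C_1$ with the following property. Let $W_0\subset\mathbb R^{n_1}$ be a subspace of codimension at least $C_1mK$. One can answer $JK$ adaptive calls, each addressed to both $Q$ and $\frac12\langle Aw,w\rangle$, and then exhibit a stage consistent with all the answers. This stage has $U\perp W_0$ and $\dim U\le C_1mK$, and $p$ vanishes near every queried point.*

*Proof.* We enlarge $V$, starting from $\{0\}$, and *open* the indices $k=1,2,\dots$ in order. To open $k=jK$, we apply round $j$ of Lemma 3.2 to the current $V$. We then add $u_j^\nu$, $\Phi\Phi^*u_j^\nu$ and $S^{-1}u_j^\nu$ to $V$, for $\nu=1,2$. This ensures (6).

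Let $\mathcal K$ be the space of free variables $(z,y,v)$ in which $y^1,y^2$ lie in the current $V$ and $v$ is supported on opened indices. Every $\tau_k$ with unopened index vanishes on $\mathcal K$, however it is chosen later. The isometry $\iota$ is defined only on $\mathcal K$, with range orthogonal to $W_0$. Whenever $\mathcal K$ grows, we map its new orthogonal directions to vectors orthogonal to $W_0$, to the current range, and to the $w$-components of all points and directions queried so far. Thus $\iota^*w$ never changes after $w$ is queried.

Before the first call, open $1,\dots,K$. At each call, proceed as follows.

1. Pull back the point and the direction by $\iota^*$, obtaining two elements of $\mathcal K$.
2. Open the next index.
3. Add to $V$ the four vectors $S(y^\nu-\Phi z^\nu)$ associated with the two pullbacks, and extend $\iota$.

By the formulas for $\mathcal S$ and $\mathcal W$, the requested values, gradients and products are now independent of later choices, and their free components lie in $\mathcal K$. So the call can be answered.

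After the last call, open the remaining indices. By Lemma 3.1, we have throughout

$$\mu(V)\le4JK\cdot\frac2K+6\cdot3J=26J,$$

as Lemma 3.2 requires. Finally, add $\operatorname{range}\Phi$ to $V$ and extend $\iota$.

At the end, $\dim V\le4JK+18J+m$. So $\dim\mathcal K+2JK\le C_1mK$ for a suitable $C_1$, and there was always room to extend $\iota$. The index $(J+1)K$ was still unopened when the last pullback was taken. Hence $\bar t=0$ at every queried point, and $p$ vanishes nearby. ∎

### 3.3 Repetition of the hard quadratic

We now connect stages so that each becomes visible only when the previous one is solved. We use low-dimensional registers with hidden centers at geometrically growing scales. Wu et al. [14] use a hierarchy of this kind for unconstrained problems, and they also share one ill-conditioned matrix among consecutive tasks. The version below is deterministic and self-contained.

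Let $\varrho=C_2\sqrt{m/J}$, where $C_2\ge1$ is an absolute constant fixed below. For large $m$, we have $\varrho<r$. Put $X_0=\{x\in X:\|x\|\le\varrho\}$.

A *register* of radius $\rho\ge1$ is an additional free variable $y\in\mathbb R^d$, with potential $\psi_\rho(y)=\sqrt{\rho^2+\|y\|^2}-\rho$. Let $\Xi$ be the sum of the potentials of the registers in use. Fix a smooth function $\Theta(x)$. A pair $(F,p)$ of smooth functions of $x$ and the registers, with $0\le p\le1$, is a *task of depth $D$ for $\Theta$* if the following hold whenever $x\in X_0$:

- **(T1)** $-D\le F\le0$.
- **(T2)** If $p<1$, then $\chi(\Theta+\Xi+F-\lambda p,\cdot)>\delta$ for every $\lambda\ge0$.

Here $\chi$ refers to the constraint $x\in X$. We call $p$ the *signal* of the task.

Take a new register $y$ of radius $\rho$ and a *center* $\hat y$ with $\|\hat y\|\le6\rho$. Put

$$\beta_1=\sigma\Big(2-\frac{\|y-\hat y\|}\rho\Big),\qquad\beta_2=\sigma\Big(3-\frac{\|y-\hat y\|}\rho\Big),$$

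$$E=\psi_\rho(y-\hat y)-\psi_\rho(y)-6\rho\in[-12\rho,0],\qquad\Gamma=\big(\beta_2+(1-\beta_2)p\big)E.$$

For tasks $(F,p)$ and $(F',p')$ with the same registers and the same depth $D$, define

$$\text{relay: }\ (F+\Gamma,\ \beta_1),\qquad\text{join: }\ \big((1-\beta_1)F+\beta_1(F'-D)+\Gamma,\ \beta_1p'\big).$$

These operations create no spurious stationary points.

**Lemma 3.5.** *The relay and the join are tasks for $\Theta$, of depths $D+12\rho$ and $2D+12\rho$, respectively.*

*Proof.* Property (T1) is immediate. We verify (T2) for the join in three regions.

If $\|y-\hat y\|\ge2\rho$, then $\beta_1$ and its gradient vanish. When $p<1$, apply (T2) for $(F,p)$ in the old variables, with multiplier $-(1-\beta_2)E\ge0$. When $p=1$, the gradient in $y$ is $\nabla\psi_\rho(y-\hat y)$, whose norm exceeds $1/\sqrt2>\delta$.

If $\rho\le\|y-\hat y\|\le2\rho$, then $\beta_2=1$, and the gradient in $y$ is

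$$\nabla\psi_\rho(y-\hat y)+(F'-D-F-\lambda p')\nabla\beta_1.$$

By (T1), both terms are nonnegative multiples of $y-\hat y$. So the norm is at least $1/\sqrt2$.

If $\|y-\hat y\|\le\rho$, then $\beta_1=\beta_2=1$, and (T2) for $(F',p')$ applies.

For the relay, replace $F'-D$ by $F$ and $p'$ by $1$. The first two regions are treated in the same way, and in the third the signal equals $1$. ∎

For $s\ge1$ and an integer $h\ge0$, the *scheme* $\mathcal R(s,h)$ turns an ordered list of $2^h$ tasks into a single task. It first applies to each task successive relays of radii $1,2,4,\dots,2^{\lfloor\log_2s\rfloor}$. Then, in rounds $k=0,\dots,h-1$, it joins consecutive pairs and relays each result, both with radius $s2^{3k/4}$. Operations performed in parallel share their new register, but each has its own center. Thus the scheme adds $\mathcal O(1+\log s+h)$ registers.

The next lemma shows that the second and third derivatives do not grow with $h$.

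**Lemma 3.6.** *Suppose that the input tasks have depth $D$, with $s\le D\le Cs^3$, and satisfy $|F|_i\le Cs^{3-i}$ and $|p|_i\le C$ for $0\le i\le3$. Then the output of $\mathcal R(s,h)$ has depth at most $C2^hD$ and satisfies*

$$|F|_0\le C(s^3+2^hD),\quad|F|_1\le Cs^22^{h/4},\quad|F|_2\le Cs,\quad|F|_3\le C,\quad|p|_i\le C.$$

*Proof.* Consider an operation of radius $\rho$. Its incoming signal is either an input signal, in which case $\rho=1$, or a product of at most two functions $\beta_1$ of radius at least $\rho/2$. So $|p|_i\le C\rho^{-i}$ and $|\Gamma|_i\le C\rho^{1-i}$. In particular, the initial relays preserve the hypotheses, up to constants.

The depths $D_k$ entering round $k$ satisfy $D_{k+1}=2D_k+24s2^{3k/4}$. Hence $D_k\le C2^kD$. Round $k$ increases $|F|_0$ by at most $C2^kD$, which gives the bound on $|F|_0$.

Let $a_{i,k}$ be the largest value of $|F|_i/s^{3-i}$ among the tasks entering round $k$. In Leibniz's formula for a join, the terms in which $\beta_1$ is not differentiated form a convex combination. Therefore, for $i=1,2,3$,

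$$a_{i,k+1}\le a_{i,k}+C2^{k-3ki/4}+C\sum_{0<j<i}a_{j,k}2^{-3k(i-j)/4}.$$

This gives, successively, $a_{1,k}\le C2^{k/4}$, $a_{2,k}\le C$ and $a_{3,k}\le C$. ∎

We can now prove the lower bound.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $L_g,L_H,\Delta,\epsilon>0$ and $N=\Delta L_H^{1/2}\epsilon^{-3/2}$. Let $b$ and $n$ be integers such that*

$$C\le b\le n,\qquad n\ge C\log^2N,\qquad\epsilon\le c\,\frac{b^{1/3}}{n^{4/3}}\min\Big\{\frac1{L_H},\frac{L_g^2}{L_H},(\Delta^2L_H)^{1/3}\Big\}.\tag{15}$$

*Then there is a box $\Omega\subset\mathbb R^n$, containing $x^0=0$ and with at most $b$ bounded variables, for which the following holds. For every deterministic method there is a function $f$ satisfying A1–A3, with $f(0)-f_{\rm low}\le\Delta$, on which the method needs at least*

$$c\,\frac{n^{1/3}b^{1/6}}{(\log b)^{3/2}}\,L_H^{1/2}\Delta\,\epsilon^{-3/2}$$

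*calls to return $x\in\Omega$ with $\|\nabla_\Omega f(x)\|\le\epsilon$.*

*Proof.* We build a normalized function $f_0$, show that it can be hidden from the method, and then rescale it.

**Part 1: construction.** Let $K$ be a power of $2$, and put $n_1=(C_1+2)mK^3$ and $R=K^2r$. Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(t)=1-\sigma(t-1)$, and put

$$\theta_s(x)=\frac{\vartheta(\|x\|^2/s^2)}{\|x\|^2/s^2}.$$

Then $\theta_s=1$ for $\|x\|\le s$, and $\|\nabla^i\theta_s(x)\|\le Cs^2(s+\|x\|)^{-2-i}$. So every quadratic $P$ with $P(0)=0$, $\|\nabla P(0)\|\le Cs^2$ and $|P|_2\le Cs$ satisfies

$$|\theta_sP|_i\le Cs^{3-i}\qquad(0\le i\le3).\tag{16}$$

A *block* is a list of $K^2$ stages with mutually orthogonal subspaces $U$. Let $\bar A$ be the sum of their matrices $A$. By (14), $0\preceq\bar A\preceq CRI$. Choose $D=Cr\varrho^2$ so that $|Q|\le D/2$ on $X_0$. For each stage of the block, $(\theta_rQ-D/2,\,p)$ is a task of depth $D$ for

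$$\Theta=\tfrac r2\|x\|^2+\tfrac12\langle\bar Aw,w\rangle.$$

Indeed, by (13), near $X_0$ the function $\Theta+\theta_rQ$ equals $r^{-1}\mathcal E(r\hat x)$ plus a function of $P_{U^\perp}w$. Also, $\nabla p$ is a nonnegative multiple of the gradient of $\bar t(r\hat x)$, and $p<1$ implies $\bar t(r\hat x)<\frac12$. So (T2) follows from Lemma 3.3(b).

Apply $\mathcal R(r,2\log_2K)$ to these tasks, and add $\frac12\theta_R\langle\bar Aw,w\rangle-CR\varrho^2$ to the resulting $F$. Since $\theta_R=1$ near $X_0$, we obtain a task of depth $CK^2D$ for $\Theta=\frac r2\|x\|^2$. By (14), (16) and Lemma 3.6, it satisfies $|F|_i\le CR^{3-i}$ and $|p|_i\le C$.

Finally, apply $\mathcal R(R,h)$ to the tasks of $2^h$ blocks. Call the result $(F_*,p_*)$, and set

$$f_0=\tfrac r2\|x\|^2+\Xi+F_*.$$

Since $\Xi$ is nonnegative and separable over the registers, Lemma 3.6 gives

$$|f_0|_2\le CR,\qquad|f_0|_3\le C,\qquad f_0(0)-\inf f_0\le C(R^3+2^hK^2D).\tag{17}$$

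**Part 2: feasible points with $p_*<1$ have $\chi(f_0,\cdot)>\delta$.** For $x\in X_0$, this is (T2). Let $x\in X\setminus X_0$. The only signals that depend on $x$ are those of the stages, and they enter relays of radius $1$. So, for fixed registers, $f_0$ is a constant plus a convex combination of functions

$$G=\tfrac r2\|x\|^2+\tfrac12\theta_R\langle\bar Aw,w\rangle+\theta_rQ-\lambda p,\qquad0\le\lambda\le12.$$

Here $(U,A,Q,p)$ is a stage and $\bar A\succeq A$ belongs to its block.

For a homogeneous quadratic $P$, we have $\langle\nabla(\theta_sP),x\rangle=2\vartheta'(\|x\|^2/s^2)P$. Put $\varsigma=\vartheta'(\|x\|^2/r^2)\in[0,1]$, and note that $\vartheta'(\|x\|^2/R^2)\ge\varsigma$. Let $Q_2$ be the homogeneous quadratic part of $Q$. By (13), (14) and Lemma 3.3(a),

$$
\begin{aligned}
\langle\nabla G,x\rangle&\ge(1-\varsigma)r\|x\|^2+2\varsigma\Big(\tfrac r2\|x\|^2+\tfrac12\langle Aw,w\rangle+Q_2(x)\Big)-C\sqrt m\,\|x\|\\
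&\ge cr\|x\|^2-Cm/r-C\sqrt m\,\|x\|.
\end{aligned}
$$

These constants do not depend on $C_2$. We fix $C_2$ so large that the last expression is at least $\|x\|$ whenever $\|x\|\ge C_2\sqrt m/r=\varrho$. Since $0\in X$, every normal vector at $x$ has a nonnegative inner product with $x$. Hence $\chi(f_0,\cdot)\ge1>\delta$.

**Part 3: the resisting oracle.** Let $T=2^hK^3J$ and $d=\lfloor\log_2T\rfloor+1$. We fix the stages from left to right, answering $JK$ calls with each of them by Lemma 3.4. For $W_0$ we take the span of the earlier subspaces $U$ of the current block and of the $w$-components of all points and directions queried since the block began. Its codimension is at least $C_1mK$, by the choice of $n_1$.

The center of an operation is fixed as soon as its first argument is completely fixed. We choose it at distance more than $3\rho$ from all the values of its register queried so far. This is possible because $T<2^d$ balls of radius $3\rho$ cannot cover a ball of radius $6\rho$.

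Consider a call made during some stage, and follow the operations leading from that stage to $(F_*,p_*)$. We claim that, after each operation, the signal vanishes near the queried point, and the answer to the call for $F$ is determined by the available data. At the stage itself, this is Lemma 3.4. There are three kinds of operations.

- *A relay, or a join entered through its first argument.* The center is chosen later, so $\beta_1=\beta_2=0$ near the point. There the new $F$ equals the old one, and the new signal is zero.
- *A join entered through its second argument.* The first argument and the center are already fixed. The new signal $\beta_1p'$ is zero near the point.
- *The addition of the term with $\bar A$.* The earlier matrices of the block are fixed, and Lemma 3.4 supplies the answers for the current one. The later ones annihilate the $w$-components of the queried point and direction.

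This proves the claim. Hence all $T$ calls can be answered consistently with the final $f_0$, and $p_*=0$ at all the queried points.

**Part 4: parameters and scaling.** Let $m=\lfloor b/(2C_1+18)\rfloor$. Let $K$ be the largest power of $2$ with $(C_1+9)mK^3\le n/2$. Then $7m\le b$, and $x$ has at most $n/2$ coordinates. Moreover,

$$K\asymp(n/b)^{1/3},\qquad R\le Cn^{2/3}b^{-1/6},\qquad D\asymp m/\sqrt J.$$

Define $f(\cdot)=(2\epsilon\kappa/\delta)f_0(\cdot/\kappa)$ with $\kappa=C\sqrt{\epsilon/L_H}$, and scale the box by $\kappa$. By (17), A3 holds. By (15), $|f|_2\le CR\sqrt{L_H\epsilon}\le\min\{1,L_g\}$. Also,

$$f(0)-\inf f\le C(R^3+2^hK^2D)\,\Delta/N.$$

Now $K^2D\le CR^3$, and (15) makes $R^3/N$ smaller than any prescribed absolute constant. So we can choose $h\ge0$ with $2^hK^2D\asymp N$ and $f(0)-\inf f\le\Delta$. Then

$$T=2^hK^3J\asymp\frac{NKJ^{3/2}}m\asymp\frac{n^{1/3}b^{1/6}}{(\log b)^{3/2}}\,N.$$

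Since $T\le CNR\le N^2$, there are $\mathcal O(\log N)$ registers, each of dimension $\mathcal O(\log N)$. By (15), they fit in the remaining $n/2$ coordinates. Any coordinates left over are free and do not enter $f$. The box does not depend on the method.

Suppose that the method returns $x\in\Omega$ after at most $T-2$ calls. Append two calls, at $x$ and at $x^+=P_\Omega(x-\nabla f(x))$. By Parts 2 and 3, $\chi(f,x^+)>2\epsilon$. Since $|f|_2\le1$, inequality (1) gives $\|\nabla_\Omega f(x)\|>\epsilon$. ∎

**Remark 3.8.** The instances of Theorem 3.7 have degeneracy number at most $b$. Under (15), the additive term $n$ in Theorem 2.4 is dominated by the other term. So the two theorems match up to a factor $\mathcal O((\log b)^{3/2})$, which does not depend on $n$ or $\epsilon$.

In particular, take $L_g=L_H=\Delta=1$, small $\epsilon$, and $n\ge C\log^2(1/\epsilon)$. The deterministic gradient complexity over all boxes in $\mathbb R^n$ is then $\min\{n^{1/2}\epsilon^{-3/2},\epsilon^{-2}\}$, up to logarithmic factors. For $n\le c/\epsilon$, this is the case $b=n$. For larger $n$, the lower bound follows by adding unused variables, and the projected gradient method gives the upper bound.

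## 4 Conclusion

We presented an active-set Newton method that finds an $\epsilon$-approximate stationary point on a box with $\mathcal O(n+n^{1/3}b^{1/6}\epsilon^{-3/2})$ gradient evaluations. Bounds that are clearly active or clearly inactive do not change the order of the unconstrained complexity, while $b$ nearly degenerate bounds multiply it by $b^{1/6}$. In the range (15), no deterministic method can avoid this factor, apart from a power of $\log b$.

We do not know whether the factor $(\log b)^{3/2}$ can be removed, or whether the lower bound holds for randomized methods. Our method stores and factorizes a preconditioner, and its finite differences may evaluate gradients slightly outside the box. Its practical performance has not been tested.
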